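# The filter gain threshold of the stochastic recursive quadratic programming method

Claude

*Autonomous unpublished manuscript*

We study Ruszczyński's method, in which noisy subgradients are averaged by a filter with gains $\rho_k\to0$, passed to quadratic subproblems with linearized constraints, and used with nonsummable steps $\tau_k$. We assume Kushner–Clark noise and a Sard-type condition. The linearized feasible sets must be nonempty and vary continuously on a bounded neighborhood of the feasible set, in which the method starts.

Convergence with probability one to the Kuhn–Tucker set is proved in two cases. In the first, the objective is semiconcave with modulus $L$, and $\liminf\rho_k/\tau_k$ is positive and at least $L$. No bound on the multipliers or on the curvature of the constraints is needed. In the second, the objective is path differentiable, the constraint gradients are locally Lipschitz, the multipliers are bounded, and $\rho_k/\tau_k$ has a finite limit exceeding a curvature constant $\Gamma$ of the constraints. Quadratic examples show that the threshold $\min\{L,\Gamma\}$ cannot be lowered.

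## 1. Introduction

We are concerned with the problem

$$
\text{minimize } F(x)\quad\text{subject to}\quad g_i(x)\le0,\ \ i=1,\dots,m_g,\qquad h_i(x)=0,\ \ i=1,\dots,m_h, \tag{1.1}
$$

where $F:\mathbb R^n\to\mathbb R$ is locally Lipschitz and the constraint functions are continuously differentiable. The constraints can be evaluated exactly, while subgradients of $F$ are observed with noise.

Ruszczyński [11] proposed to average the observations by a filter with gains $\rho_k=a\tau_k$, where $\tau_k$ is the step, and to use the averages in a quadratic programming (QP) subproblem. He proved convergence for data with Lipschitz gradients, under a linear independence condition and the inequality

$$
a>\tfrac12\Big(C_\delta+\sqrt{C_\delta^2+C_0^2}\Big). \tag{1.2}
$$

Here $C_0$ is the Lipschitz constant of $\nabla F$, and $C_\delta$ bounds the sum of the Lipschitz constants of the constraint gradients weighted by the absolute values of the multipliers. He singled out linear independence and (1.2) as the main restrictions, and asked whether general gains with $\liminf\rho_k/\tau_k\ge a$ can be used.

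The scheme was later extended to weakly convex objectives [12]. For a convex feasible set, it was extended to generalized differentiable objectives with any constant $a>0$ [13]. Recent stochastic QP methods treat smooth equality constrained problems [2, 15], or admit inequalities or nonsmooth objectives at the price of growing samples [5, 14]. The closest of them [7] uses one sample per step and a Mangasarian–Fromovitz condition, with twice differentiable data and a filter on a faster time scale than the iterates. It also treats remote starting points and asymptotic normality, which we do not. For proximal methods, averaging weights tied to a smoothness constant of the objective appear in [8]; see also [4].

Our aim is to determine how fast the filter has to be. Under the hypotheses of [11], the right-hand side of (1.2), which is at least $\max\{C_\delta,C_0/2\}$, can be replaced by $\min\{C_0,C_\delta\}$, and this bound cannot be lowered. Theorem 2 proves more. Its standing assumptions, (A1)–(A5) below, are weaker than those of [11], and either of two gain conditions suffices.

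- If $F-\frac L2|\cdot|^2$ is concave, any gains with $\liminf\rho_k/\tau_k\ge L$ are admissible. The constraints may be merely $C^1$, and the ratio may oscillate or be unbounded. This answers the question of [11] for every positive $a\ge L$.
- If $F$ is path differentiable, the constraint gradients are locally Lipschitz and the multipliers are bounded, it suffices that $\rho_k/\tau_k$ converge to a finite limit above a one-sided curvature constant $\Gamma$ of the constraints. In the setting of [11] one has $\Gamma\le C_\delta$.

Under a Mangasarian–Fromovitz condition, the second gain condition can be enforced without knowing any constant (Corollary 1). With Lipschitz constraint gradients, martingale noise, square summable gains and strict inequality in the first gain condition, the Sard-type assumption can also be dropped (Corollary 2).

The main new tool is a Liapunov function that depends on the *future* iterates. It is similar in spirit to the noncausal multipliers of Zames and Falb [16]. For the second gain condition we adapt the Liapunov function and the limit trajectory argument of [11, 13].

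Section 2 states the method and the assumptions. Sections 3 and 4 contain auxiliary results, section 5 the convergence theorem, and section 6 the counterexamples. We write $|\cdot|$ for the Euclidean norm, $\partial F$ for the Clarke subdifferential, and "wp1" for "with probability one". The letter $C$ denotes constants that may depend on the sample path. An *index sequence* is a sequence of integers tending to infinity.

## 2. The method and the assumptions

Let $c=(g,h)$, let $J$ be the Jacobian of $c$, and let $\Lambda=\mathbb R_+^{m_g}\times\mathbb R^{m_h}$. Fix $\kappa>0$ and put

$$
P(x)=\max\{0,\max_i g_i(x),\max_i|h_i(x)|\},\qquad X=\{P=0\},\qquad X_\kappa=\{P\le\kappa\}.
$$

The Kuhn–Tucker set $X^*$ consists of all $x\in X$ such that $v+J(x)^T\lambda=0$ and $\langle\lambda,c(x)\rangle=0$ for some $v\in\partial F(x)$ and $\lambda\in\Lambda$.

The QP subproblem is

$$
\eta(x,z)=\min\{\langle z,d\rangle+\tfrac12|d|^2:\ d\in D(x)\}, \tag{2.1}
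$$

where $D(x)$ is defined by $g_i(x)+\langle\nabla g_i(x),d\rangle\le0$ and $h_i(x)+\langle\nabla h_i(x),d\rangle=0$ for all $i$. Its solution $d(x,z)$ is the projection of $-z$ on $D(x)$. A point $d\in D(x)$ is the solution if and only if there is a *multiplier* $\lambda\in\Lambda$ with

$$
z+d+J(x)^T\lambda=0,\qquad\langle\lambda,c(x)+J(x)d\rangle=0. \tag{2.2}
$$

Starting from $x^0\in X_\kappa$ and $z^0\in\mathbb R^n$, the method computes

$$
z^{k+1}=z^k+\rho_k(v^k+r^k-z^k),\qquad v^k\in\partial F(x^k), \tag{2.3}
$$

$$
d^k=d(x^k,z^{k+1}),\qquad x^{k+1}=\begin{cases}x^k+\tau_kd^k&\text{if this point lies in }X_\kappa,\\x^k&\text{otherwise.}\end{cases} \tag{2.4}
$$

Only the sum of $v^k$ and the noise $r^k$ is observed. We denote by $\lambda^k$ a multiplier of the $k$-th subproblem. For $\rho_k=a\tau_k$ this is the method of [11].

The standing assumptions are as follows, with the convention $\rho/0=\infty$.

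**(A1)** $F$ is locally Lipschitz, $c$ is $C^1$, and $X_\kappa$ is bounded.

**(A2)** $D(x)\ne\emptyset$ on $X_\kappa$. If $x_j\to x$ in $X_\kappa$, each point of $D(x)$ is a limit of points of $D(x_j)$.

**(A3)** $F(X^*)$ has empty interior.

**(A4)** Wp1, $\rho_k>0$, $\tau_k\ge0$, $\rho_k\to0$, $\sum\tau_k=\infty$ and $\liminf\rho_k/\tau_k>0$.

**(A5)** Wp1, for some $T>0$,

$$
\lim_{k\to\infty}\max\Big\{\Big|\sum_{i=k}^{l-1}\rho_ir^i\Big|:\ l\ge k,\ \sum_{i=k}^{l-1}\rho_i\le T\Big\}=0 .
$$

Condition (A3) is the Sard-type condition of [11], and (A5) is the noise condition of Kushner and Clark [9]. Condition (A2) holds for every consistent affine system, since then $D(x)=X-x$. By Lemma 2 it also follows from the Mangasarian–Fromovitz condition in the form

**(MF)** for each $x\in X_\kappa$ the vectors $\nabla h_i(x)$ are linearly independent, and some point of $D(x)$ satisfies all the linearized inequalities strictly.

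We now define the two curvature constants. Fix an open convex set $U\supset X_\kappa$. Let $L$ be the least $\ell\ge0$ for which $F-\frac\ell2|\cdot|^2$ is concave on $U$, with $L=\infty$ if there is none. Thus $L\le C_0$ when $\nabla F$ has Lipschitz constant $C_0$. The constant $L$ is also finite for many nonsmooth functions, such as minima of finitely many functions with Lipschitz gradients.

On a given sample path, let $\Lambda_\infty$ be the set of accumulation points of $\{\lambda^k\}$. Let $\Gamma$ be the least nonnegative number such that

$$
\big\langle(J(x^{k+1})-J(x^k))^T\lambda,\ x^{k+1}-x^k\big\rangle\ge-\Gamma|x^{k+1}-x^k|^2\quad\text{for all }k\text{ and all }\lambda\in\Lambda_\infty. \tag{2.5}
$$

If $\nabla c_i$ has Lipschitz constant $C^c_i$ and $\{\lambda^k\}$ is bounded, then $\Gamma\le\limsup_k\sum_iC^c_i|\lambda_i^k|$. If the $g_i$ are convex and the $h_i$ affine, then $\Gamma=0$.

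The function $F$ is *path differentiable* [3] if, for every Lipschitz curve $x(\cdot)$ and almost every $t$,

$$
\frac d{dt}F(x(t))=\langle v,\dot x(t)\rangle\quad\text{for all }v\in\partial F(x(t)).
$$

This class contains the $C^1$ functions and the locally Lipschitz semialgebraic functions [6].

The two alternative gain conditions are:

**(G1)** $L<\infty$ and $\liminf\rho_k/\tau_k\ge L$.

**(G2)** $F$ is path differentiable, $J$ is locally Lipschitz, $\{\lambda^k\}$ is bounded, and $\rho_k/\tau_k\to a$ with $\Gamma<a<\infty$.

Our convergence criterion is a variant of Nurminski's [10]. Put

$$
t_k=\sum_{i<k}\tau_i,\qquad I(k,T)=\{i\ge k:\ t_i-t_k<T\},\qquad m(k,T)=1+\max I(k,T).
$$

An index sequence $\{k_j\}$ is *null* for nonnegative numbers $\{\delta_i\}$ if $\sum_{i\in I(k_j,T)}\delta_i\to0$ for every $T>0$.

**THEOREM 1.** *Let $\tau_k\ge0$, $\sum\tau_k=\infty$ and $\delta_k\ge0$. Let $\{V_k\}$ be a bounded real sequence such that, for every $T>0$,*

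$$
\limsup_{k\to\infty}\ \max_{l\in I(k,T)}\Big(V_{l+1}-V_k+\sum_{i=k}^l\delta_i\Big)\le0. \tag{2.6}
$$

*Suppose that all limits of $\{V_k\}$ along index sequences null for $\{\delta_i\}$ lie in a set $S$ with empty interior. Then $\{V_k\}$ converges.*

*Proof.* Otherwise choose $\alpha\notin S$ and $\beta$ with $\liminf V_k<\alpha<\beta<\limsup V_k$. There are index sequences $k_j<l_j$ such that $V_{k_j}\le\alpha<V_i$ for $k_j<i\le l_j$, and $V_{l_j}>\beta$.

By (2.6) with $l=k_j$ we have $V_{k_j}\to\alpha$. For fixed $T$, (2.6) also gives $l_j>m(k_j,T)$ for large $j$. Hence $V_{m(k_j,T)}>V_{k_j}$, and (2.6) shows that $\{k_j\}$ is null for $\{\delta_i\}$. Thus $\alpha\in S$, a contradiction. ∎

## 3. Properties of the quadratic subproblems

The two lemmas of this section collect standard facts of parametric programming. Put

$$
\Phi(\lambda,x,z)=\tfrac12|z+J(x)^T\lambda|^2-\langle\lambda,c(x)\rangle .
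$$

**LEMMA 1.** *Assume* (A1) *and* (A2), *and let $x\in X_\kappa$.*

(a) *The functions $d$ and $\eta$ are continuous on $X_\kappa\times\mathbb R^n$.*

(b) *$-\eta(x,z)\le\Phi(\lambda,x,z)$ for all $\lambda\in\Lambda$, with equality for multipliers.*

(c) *If $d=d(x,z)$ and $\lambda$ is a multiplier, then $\langle z+d,d\rangle=\langle\lambda,c(x)\rangle$. This number is nonpositive if $x\in X$.*

(d) *A point $x\in X$ lies in $X^*$ if and only if $d(x,v)=0$ for some $v\in\partial F(x)$.*

*Proof.* Let $(x_j,z_j)\to(x,z)$ and $d_j=d(x_j,z_j)$. Choose $u_j\in D(x_j)$ with $u_j\to d(x,z)$. Since $|d_j+z_j|\le|u_j+z_j|$, the sequence $\{d_j\}$ is bounded. Each of its accumulation points lies in $D(x)$ and is at least as close to $-z$ as $d(x,z)$. This proves (a).

For $d\in D(x)$ and $\lambda\in\Lambda$,

$$
\langle z,d\rangle+\tfrac12|d|^2\ge\langle z+J(x)^T\lambda,d\rangle+\tfrac12|d|^2+\langle\lambda,c(x)\rangle\ge-\Phi(\lambda,x,z),
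$$

with equalities under (2.2). This is (b). Assertions (c) and (d) follow directly from (2.2). ∎

**LEMMA 2.** *Under* (A1) *and* (MF), *condition* (A2) *holds, and the multipliers are uniformly bounded for $x\in X_\kappa$ and $z$ in a bounded set.*

*Proof.* Let $u\in D(x)$ satisfy the inequalities strictly, and let $x_j\to x$. With $H_j$ the Jacobian of $h$ at $x_j$, put

$$
u_j=u-H_j^T(H_jH_j^T)^{-1}(h(x_j)+H_ju).
$$

Then $u_j\to u$, and for large $j$ the point $u_j$ lies in $D(x_j)$ and satisfies the inequalities strictly. Such points $u$ are dense in $D(x)$, so (A2) holds.

Suppose that multipliers $\lambda_j$ at points $(x_j,z_j)\to(x,z)$ satisfy $|\lambda_j|\to\infty$. By (2.2) and Lemma 1(a),(c), an accumulation point $\lambda\in\Lambda$ of $\lambda_j/|\lambda_j|$ satisfies $J(x)^T\lambda=0$ and $\langle\lambda,c(x)\rangle=0$. Then $\langle\lambda,c(x)+J(x)u\rangle=0$, so the inequality components of $\lambda$ vanish. The other components vanish by linear independence. This contradicts $|\lambda|=1$. ∎

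At a feasible point the property in (MF) is the usual Mangasarian–Fromovitz qualification, and the proof shows that it persists nearby. Hence, under (A1), that qualification on $X$ implies (MF) for all sufficiently small $\kappa$.

## 4. Properties of the sequences $\{z^k\}$ and $\{x^k\}$

From now on we fix a sample path on which (A4) and (A5) hold. As in [11], we write $z^k=w^k+e^k$, where $w^0=z^0$, $e^0=0$ and

$$
w^{k+1}=(1-\rho_k)w^k+\rho_kv^k,\qquad e^{k+1}=(1-\rho_k)e^k+\rho_kr^k. \tag{4.1}
$$

**LEMMA 3.** *Assume* (A1) *and* (A5), *and let $0<\rho_k\to0$, $\sum\rho_k=\infty$. Then $e^k\to0$, the sequences $\{w^k\}$ and $\{z^k\}$ are bounded, and their distances to $\operatorname{co}\partial F(X_\kappa)$ tend to zero.*

*Proof.* Let $\theta_k$ be the maximum in (A5). For large $k$ and $\sum_{i=k}^{l-1}\rho_i\le T$,

$$
e^l=e^k\prod_{i=k}^{l-1}(1-\rho_i)+\sum_{i=k}^{l-1}\pi_i\rho_ir^i,\qquad\pi_i=\prod_{j=i+1}^{l-1}(1-\rho_j).
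$$

The weights $\pi_i\in[0,1]$ increase with $i$, so summation by parts bounds the norm of the last sum by $2\theta_k$. Hence $|e^l|\le|e^k|+2\theta_k$. For the largest admissible $l$ we even have $|e^l|\le\exp(-T/2)|e^k|+2\theta_k$. Applying these bounds on consecutive blocks gives $e^k\to0$.

By convexity, the distance from $w^k$ to the bounded set $\operatorname{co}\partial F(X_\kappa)$ is reduced by the factor $1-\rho_k$ at each late step. ∎

**LEMMA 4.** *Assume* (A1), (A2), (A4) *and* (A5). *Then $\{d^k\}$ is bounded, $x^{k+1}=x^k+\tau_kd^k$ for large $k$, and $P(x^k)\to0$. Moreover,*

$$
\varepsilon_k:=\langle w^{k+1},d^k\rangle+|d^k|^2\quad\text{satisfies}\quad\limsup\varepsilon_k\le0. \tag{4.2}
$$

*Proof.* Boundedness follows from Lemmas 1(a) and 3. Since $d^k\in D(x^k)$ and $J$ is uniformly continuous on bounded sets, for large $k$ we have

$$
P(x^k+\tau_kd^k)\le(1-\tau_k)P(x^k)+\tau_k\gamma_k,\qquad\gamma_k\to0. \tag{4.3}
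$$

The right-hand side is at most $\kappa$ once $\gamma_k\le\kappa$, so all late steps are accepted. As $\sum\tau_k=\infty$, (4.3) gives $P(x^k)\to0$. Thus all accumulation points of $\{x^k\}$ are feasible, and (4.2) follows from Lemma 1(a),(c) and $e^k\to0$. ∎

In what follows we discard finitely many iterations. We may then assume that all steps are accepted, $\rho_k<1$, $\tau_k<1$, and $\rho_k\ge a_0\tau_k$ for some $a_0>0$. An index sequence will be called *quiet* if it is null for $\{\tau_i|d^i|^2\}$.

**LEMMA 5.** *Assume* (A1), (A2), (A4) *and* (A5).

(a) *If $\{k_j\}$ is quiet, all accumulation points of $\{x^{k_j}\}$ lie in $X^*$.*

(b) *If the sequence of all indices is quiet, every accumulation point $(\bar x,\bar z)$ of $\{(x^k,z^k)\}$ satisfies $\bar z\in\partial F(\bar x)$.*

*Proof.* Let $\{k_j\}$ be quiet, let $x^{k_j}\to\bar x$, and fix $T$. By the Cauchy–Schwarz inequality, $x^i\to\bar x$ uniformly for $k_j\le i\le m(k_j,T+1)$. By upper semicontinuity of $\partial F$, also $\operatorname{dist}(v^i,\partial F(\bar x))\to0$ uniformly for these $i$.

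The set $\partial F(\bar x)$ is convex, so (4.1) and $e^k\to0$ give

$$
\limsup_j\operatorname{dist}(z^{l_j},\partial F(\bar x))\le C\exp(-a_0T)\quad\text{if }m(k_j,T)\le l_j\le m(k_j,T+1), \tag{4.4}
$$

with $C$ independent of $T$.

The steps with $m(k_j,T)\le i<m(k_j,T+1)$ have total length tending to $1$. By quietness there are indices $i_j$ among them with $d^{i_j}\to0$. An accumulation point $z_T$ of $\{z^{i_j+1}\}$ satisfies

$$
d(\bar x,z_T)=0,\qquad\operatorname{dist}(z_T,\partial F(\bar x))\le C\exp(-a_0T).
$$

Letting $T\to\infty$, we obtain $v\in\partial F(\bar x)$ with $d(\bar x,v)=0$. Lemmas 1(d) and 4 give (a).

For (b), let $(x^{l_j},z^{l_j})\to(\bar x,\bar z)$, and let $k_j$ be the largest index with $t_{l_j}-t_{k_j}\ge T$. Then $\{k_j\}$ is quiet, $x^{k_j}\to\bar x$, and (4.4) applies. Since $T$ is arbitrary, $\bar z\in\partial F(\bar x)$. ∎

## 5. Convergence analysis

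A bounded sequence $\{V_k\}$ and numbers $\delta_k\ge0$ form a *Liapunov pair* if (2.6) holds and every index sequence $\{k_j\}$ null for $\{\delta_i\}$ is quiet and satisfies $V_{k_j}-F(x^{k_j})\to0$. We construct such a pair under each gain condition.

**LEMMA 6.** *Under* (A1), (A2), (A4), (A5) *and* (G1) *there is a Liapunov pair.*

*Proof.* Choose $a>0$ with $L\le a\le\liminf\rho_k/\tau_k$.

*Part 1. Construction.* We run the filter backwards in time and put

$$
y^k=\sum_{j\ge k}\rho_j\prod_{i=k}^{j-1}(1-\rho_i)\,x^j .
$$

The weights sum to one because $\sum\rho_i=\infty$. Hence $y^k$ lies in the compact set $K=\operatorname{co}X_\kappa\subset U$, and

$$
y^k=\rho_kx^k+(1-\rho_k)y^{k+1}.
$$

The argument is pathwise, so the dependence of $y^k$ on the future is harmless.

With $p^k=y^{k+1}-x^k$ and $q^k=y^k-x^k$ we have

$$
q^k=(1-\rho_k)p^k,\qquad q^{k+1}=p^k-\tau_kd^k,\qquad y^{k+1}-y^k=\rho_kp^k. \tag{5.1}
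$$

Put $\sigma_k=\rho_k-\rho_k^2/2$ and $b_k=\tau_k/\sigma_k$, so that $\limsup ab_k\le1$. Define

$$
V_k=F(y^k)-\langle w^k,q^k\rangle-a|q^k|^2,
$$

$$
\delta_k=\tau_k\max\{0,1-ab_k\}|d^k|^2+a\sigma_k|p^k-b_kd^k|^2 .
$$

The sequence $\{V_k\}$ is bounded.

*Part 2. Descent.* The function

$$
\varphi(s)=F(x^k+sp^k)-s\langle v^k,p^k\rangle-\tfrac a2s^2|p^k|^2
$$

is concave on $[0,1]$. Since $v^k-ax^k$ is a supergradient of $F-\frac a2|\cdot|^2$ at $x^k$, the maximum of $\varphi$ is attained at $0$. Hence $\varphi$ is nonincreasing. The inequality $\varphi(1)\le\varphi(1-\rho_k)$ reads

$$
F(y^{k+1})-F(y^k)\le\rho_k\langle v^k,p^k\rangle+a\sigma_k|p^k|^2 .
$$

From (4.1) and (5.1) we get the identities

$$
\langle w^{k+1},q^{k+1}\rangle-\langle w^k,q^k\rangle=\rho_k\langle v^k,p^k\rangle-\tau_k\langle w^{k+1},d^k\rangle,
$$

$$
|q^{k+1}|^2-|q^k|^2=2\sigma_k|p^k|^2-2\tau_k\langle p^k,d^k\rangle+\tau_k^2|d^k|^2 .
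$$

When the three relations are combined, the terms containing $v^k$ cancel. Dropping $-a\tau_k^2|d^k|^2$ and completing the square, we obtain

$$
\begin{aligned}
V_{k+1}-V_k&\le\tau_k\langle w^{k+1},d^k\rangle-a\sigma_k|p^k|^2+2a\tau_k\langle p^k,d^k\rangle\\
&=\tau_k\varepsilon_k-\tau_k(1-ab_k)|d^k|^2-a\sigma_k|p^k-b_kd^k|^2 .
\end{aligned} \tag{5.2}
$$

By (4.2) and $\limsup ab_k\le1$, it follows that $V_{k+1}-V_k+\delta_k\le\tau_k\beta_k$ with $\beta_k\to0$. This proves (2.6).

*Part 3. If $\{k_j\}$ is null for $\{\delta_i\}$, then $q^{k_j}\to0$.* Fix $H>0$, and let $n_j$ be the first index with $\sum_{i=k_j}^{n_j-1}\rho_i\ge H$. The indices $k_j\le i<n_j$ belong to $I(k_j,H/a_0)$. By (5.1),

$$
q^{i+1}-q^i=\sigma_i(p^i-b_id^i)+\tfrac12\rho_i^2p^i .
$$

Therefore, with all sums taken over $k_j\le i<n_j$,

$$
\sum|q^{i+1}-q^i|\le\Big(\frac{H+1}a\sum\delta_i\Big)^{1/2}+C\sum\rho_i^2\longrightarrow0 .
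$$

Since also $p^i-q^i=\rho_ip^i\to0$, we have

$$
y^{n_j}-y^{k_j}=\sum\rho_ip^i=Hq^{k_j}+o(1).
$$

Thus $\limsup|q^{k_j}|\le(\operatorname{diam}K)/H$ for every $H$, and $q^{k_j}\to0$. In particular, $V_{k_j}-F(x^{k_j})\to0$.

*Part 4. Such a sequence $\{k_j\}$ is quiet.* Any choice of $i_j\in I(k_j,T)$ is again null for $\{\delta_i\}$, because $I(i_j,T')\subset I(k_j,T+T')$. Part 3 therefore gives $\max_{i\in I(k_j,T)}|p^i|\to0$. Next,

$$
\begin{aligned}
\tau_i|d^i|^2&=\tau_i(1-ab_i)|d^i|^2+a\tau_i\langle b_id^i-p^i,d^i\rangle+a\tau_i\langle p^i,d^i\rangle\\
&\le\delta_i+C(\tau_i\delta_i)^{1/2}+C\tau_i|p^i|,
\end{aligned}
$$

where we used $\tau_i=b_i\sigma_i$ and the boundedness of $b_i$ and $d^i$. The sum of the right-hand side over $I(k_j,T)$ tends to zero. ∎

**LEMMA 7.** *Under* (A1), (A2), (A4), (A5) *and* (G2), *the sequences*

$$
V_k=F(x^k)-\frac1a\eta(x^k,z^k),\qquad\delta_k=\Big(1-\frac\Gamma a\Big)\tau_k|d^k|^2
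$$

*form a Liapunov pair.*

*Proof. Part 1. Limit trajectories.* Here $\tau_k>0$ for large $k$. Given an index sequence $\{k_j\}$, interpolate the points $(x^i,w^i)$, $i\ge k_j$, linearly at the times $t_i-t_{k_j}$. The interpolants are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge, uniformly on bounded intervals, to a Lipschitz curve $(x(t),z(t))$, $t\ge0$, with $x(t)\in X$.

By Lemmas 1(a) and 3, the step functions with values $d^i$ converge in the same sense to the continuous function $d(t)=d(x(t),z(t))$. Along a further subsequence, the step functions with values $v^i$ converge weakly in $L^2$ on bounded intervals to some $v(\cdot)$. Since $\partial F$ is upper semicontinuous with compact convex values, Mazur's lemma gives $v(t)\in\partial F(x(t))$ almost everywhere (cf. [1, Ch. 1]). Thus

$$
\dot x=d,\qquad\dot z=a(v-z)\quad\text{a.e.}
$$

Passing to the limit in (2.2) shows that, for every $t$, the compact set $\Lambda_\infty$ contains a multiplier for $(x(t),z(t))$. By Lemma 1(b),

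$$
\psi(t):=-\eta(x(t),z(t))=\min_{\lambda\in\Lambda_\infty}\Phi(\lambda,x(t),z(t)),
$$

so $\psi$ is Lipschitz.

*Part 2. Descent.* Almost every $t>0$ has the following properties: $\psi$, $z$ and $J\circ x$ are differentiable at $t$, the equation for $\dot z$ holds, and $\frac d{dt}F(x(t))=\langle v(t),d(t)\rangle$. Fix such a $t$, put $N=\frac d{dt}J(x(t))$, and let $\lambda\in\Lambda_\infty$ be a multiplier at time $t$.

The function $s\mapsto\Phi(\lambda,x(s),z(s))-\psi(s)$ is nonnegative and vanishes at $t$, so its derivative at $t$ is zero. Using (2.2) and then Lemma 1(c), we get

$$
\begin{aligned}
\dot\psi&=-\langle d,\dot z+N^T\lambda\rangle+\langle z+d,d\rangle\\
&\le-a\langle v,d\rangle-a|d|^2-\langle N^T\lambda,d\rangle .
\end{aligned} \tag{5.3}
$$

To estimate the last term, divide (2.5) by $\tau_i$:

$$
-\langle(J(x^{i+1})-J(x^i))^T\lambda,d^i\rangle\le\Gamma\tau_i|d^i|^2 .
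$$

Sum this over all $i$ with $t\le t_i-t_{k_j}<t+s$. As $\|J(x^{i+1})-J(x^i)\|\le C\tau_i$, replacing $d^i$ by $d(t)$ costs at most $C\sum\tau_i|d^i-d(t)|$. Letting $j\to\infty$ and using the continuity of $d(\cdot)$, we obtain

$$
-\langle(J(x(t+s))-J(x(t)))^T\lambda,d(t)\rangle\le\Gamma s|d(t)|^2+o(s).
$$

Hence $-\langle N^T\lambda,d\rangle\le\Gamma|d|^2$. By (5.3), the Lipschitz function $W(t)=F(x(t))+\psi(t)/a$ satisfies

$$
W(s)-W(0)+\Big(1-\frac\Gamma a\Big)\int_0^s|d(t)|^2\,dt\le0\quad\text{for all }s\ge0. \tag{5.4}
$$

*Part 3. Conclusion.* Suppose that (2.6) fails along indices $k_j$ and $l_j\in I(k_j,T)$. Pass to a subsequence with a limit trajectory and with $t_{l_j+1}-t_{k_j}\to s$. The expression in (2.6) then converges to the left-hand side of (5.4), a contradiction.

An index sequence null for $\{\delta_i\}$ is quiet because $\Gamma<a$. All its limit trajectories have $d\equiv0$, so $\psi(0)=0$. Hence $\eta(x^{k_j},z^{k_j})\to0$, that is, $V_{k_j}-F(x^{k_j})\to0$. ∎

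We arrive at the main result.

**THEOREM 2.** *Assume* (A1)–(A5). *On almost every sample path on which* (G1) *or* (G2) *holds:*

1° *every accumulation point of $\{x^k\}$ belongs to $X^*$;*

2° *every accumulation point $(\bar x,\bar z)$ of $\{(x^k,z^k)\}$ satisfies $\bar z\in\partial F(\bar x)$;*

3° *the sequence $\{F(x^k)\}$ converges.*

*If $F$ is $C^1$, then in addition $z^k-\nabla F(x^k)\to0$, $d^k\to0$, and every accumulation point of $\{(x^k,\lambda^k)\}$ is a Kuhn–Tucker pair.*

*Proof.* Take the Liapunov pair of Lemma 6 or Lemma 7. By Lemma 5(a), every limit of $\{V_k\}$ along an index sequence null for $\{\delta_i\}$ lies in $F(X^*)$. By (A3) and Theorem 1, $\{V_k\}$ converges.

Now (2.6) shows that the sequence of all indices is null for $\{\delta_i\}$. It is therefore quiet, and $V_k-F(x^k)\to0$. This gives 3°, and Lemma 5 gives 1° and 2°.

For $F\in C^1$, the remaining assertions follow from 1°, 2°, $z^{k+1}-z^k\to0$, Lemma 1(a),(d) and (2.2). ∎

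Theorem 2 contains the main theorem of [11]. There the sets $D(x)$ are taken to be nonempty and bounded, with linearly independent active gradients at each of their points. This implies (MF), since one can move from any point of $D(x)$ so as to decrease all the active inequalities. Iterations with $\tau_k=\rho_k=0$ can be deleted.

The constant $C_\delta$ of [11] is the maximum of $\sum_iC_i^c|\lambda_i|$ over the multipliers at points $(x,z)$ with $x\in X_\kappa$ and $z$ within distance $\delta$ of $\operatorname{co}\nabla F(X_\kappa)$. Lemma 3 gives $\Gamma\le C_\delta$. Consequently, in the setting of [11], (1.2) can be replaced by "$a\ge C_0$ or $a>C_\delta$".

The next result removes the need to know the threshold.

**COROLLARY 1.** *Assume* (A1), (MF), (A3) *and* (A5). *Let $F$ be path differentiable and $J$ locally Lipschitz, and let $0<\rho_k\to0$, $\sum\rho_k=\infty$. For any $\alpha>0$ put*

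$$
\tau_k=\frac{\rho_k}{\alpha+M_k\max_{i\le k}|\lambda^i|},\qquad M_k=\max_{i<k}\frac{\|J(x^{i+1})-J(x^i)\|}{|x^{i+1}-x^i|},
$$

*where $0/0=0$ and $M_0=0$. Then the assertions of Theorem 2 hold wp1.*

*Proof.* Lemmas 2 and 3 do not involve $\tau_k$. They show that (A2) holds and that $\{\lambda^k\}$ is bounded. The sequence $\{M_k\}$ is bounded as well. Hence $\rho_k/\tau_k$ is nondecreasing and has the finite limit

$$
a=\alpha+\sup_kM_k\cdot\sup_k|\lambda^k|\ge\alpha+\Gamma .
$$

Thus (A4) and (G2) hold. ∎

For martingale noise and a strict inequality in (G1), assumption (A3) is unnecessary.

**COROLLARY 2.** *Assume* (A1), (MF) *and* (A4). *Let $J$ be locally Lipschitz and let $\liminf\rho_k/\tau_k>L$ wp1. Suppose that $\{\rho_k\}$ is deterministic with $\sum\rho_k^2<\infty$, and that $\{r^k\}$ is a martingale difference sequence with $\sup_kE|r^k|^2<\infty$. Then the assertions of Theorem 2 hold wp1.*

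*Proof.* The series $\sum\rho_kr^k$ converges wp1, which gives (A5). For large $k$,

$$
E|e^{k+1}|^2\le(1-\rho_k)E|e^k|^2+\rho_k^2\sup_iE|r^i|^2 .
$$

Summation yields $\sum\rho_kE|e^k|^2<\infty$, and then $\sum\rho_kE|e^{k+1}|^2<\infty$. Hence $\sum\tau_k|e^{k+1}|^2<\infty$ wp1.

In (4.3) we may now take $\gamma_k=C\tau_k$, so $\sum\tau_kP(x^k)<\infty$. By Lemmas 1(c) and 2,

$$
\varepsilon_k\le CP(x^k)+|e^{k+1}||d^k| .
$$

In Lemma 6 choose $L<a<\liminf\rho_k/\tau_k$. Then $1-ab_k\ge\theta$ for some $\theta>0$ and all large $k$, and (5.2) gives

$$
V_{k+1}-V_k\le C\tau_kP(x^k)+\frac{\tau_k}{4\theta}|e^{k+1}|^2 .
$$

The right-hand side is summable, so the bounded sequence $\{V_k\}$ converges. This was the only use of (A3) in the proof of Theorem 2. ∎

## 6. Sharpness of the gain conditions

A gain ratio slightly below both curvature constants can destroy convergence, even without noise.

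**THEOREM 3.** *For all $a>0$ and $\varepsilon>0$ there are $\kappa>0$ and a problem in $\mathbb R^2$ with polynomial data of degree at most two that has the following properties.*

(a) *It satisfies the hypotheses* (H1)–(H5) *of* [11], *and hence* (A1)–(A3) *and* (MF). *Its only Kuhn–Tucker point is its minimizer $0$.*

(b) *$C_0<a+\varepsilon$ and, for small $\delta$, $C_\delta<a+\varepsilon$. In particular, $L$ and $\Gamma$ are less than $a+\varepsilon$.*

(c) *Let $r^k=0$, $\rho_k=a\tau_k$, $0<\tau_k<\min\{1,1/a\}$, $\tau_k\to0$ and $\sum\tau_k=\infty$. For every $x^0\in X\setminus\{0\}$ and $z^0=\nabla F(x^0)$, the sequence $\{x^k\}$ has an accumulation point outside $X^*$.*

*Proof.* Choose $a<B<A<a+\varepsilon$, $R>0$ and $0<\kappa\le1$. For $x=(u,s)$ consider the problem

$$
\text{minimize }\ s+\tfrac A2u^2\quad\text{subject to}\quad h(x)=s+\tfrac B2u^2=0,\quad-R\le u\le R .
$$

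On $X$ the objective equals $\frac12(A-B)u^2$, and $X^*=\{0\}$. The set $X_\kappa$ is bounded. The set $D(x)$ is the segment

$$
-R-u\le d_1\le R-u,\qquad d_2=-h(x)-Bud_1 .
$$

At most one inequality is active at any of its points, and $\nabla h=(Bu,1)$, so the active gradients are independent. This proves (a).

We have $C_0=A$. The multiplier of $h$ is $-z_2-d_2$, so

$$
C_\delta\le B\big(1+\delta+\kappa+B(R+\kappa)(2R+\kappa)\big).
$$

Thus (b) holds when $R$, $\kappa$ and $\delta$ are small.

In (c) we have $z_2^k=1$ and $|u^k|\le R$ for all $k$. Moreover,

$$
z_1^{k+1}=z_1^k+a\tau_k(Au^k-z_1^k),
$$

and $d_1^k$ is the projection on $[-R-u^k,R-u^k]$ of

$$
\frac{Bu^k(1-h(x^k))-z_1^{k+1}}{1+B^2(u^k)^2}. \tag{6.1}
$$

We first show that $\zeta^k=(u^k,z_1^k)$ never vanishes. Suppose $\zeta^{k+1}=0$. Since $h(x^k)\le1$ and the interval contains $0$, (6.1) gives $u^kd_1^k\ge0$. Hence $|u^k|\le|u^{k+1}|=0$. Then $(1-a\tau_k)z_1^k=0$, so $\zeta^k=0$. As $\zeta^0\ne0$, the claim follows by induction.

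Suppose now that $x^k\to0$. Then $\zeta^k\to0$. For large $k$ the steps are accepted and the projection is inactive, so

$$
\zeta^{k+1}=\zeta^k+\tau_kG_k\zeta^k,\qquad G_k\to G=\begin{pmatrix}B&-1\\aA&-a\end{pmatrix}.
$$

The trace $B-a$ and the determinant $a(A-B)$ of $G$ are positive, so both eigenvalues have positive real parts. There is therefore a positive definite $Q$ with $G^TQ+QG=I$, and

$$
\langle\zeta^{k+1},Q\zeta^{k+1}\rangle-\langle\zeta^k,Q\zeta^k\rangle=\tau_k(1+o(1))|\zeta^k|^2>0
$$

for large $k$. This contradicts $\zeta^k\to0$. The bounded sequence $\{x^k\}$ thus has an accumulation point other than $0$. ∎

In (G2), the existence of the limit cannot be replaced by a lower bound on the ratio, however large.

**EXAMPLE.** Let $F(x)=|x|$ and let $X=[-1,1]$ be given by two affine constraints. Then $X^*=\{0\}$, $L=\infty$ and $\Gamma=0$. Fix $a>0$ and gains $0<\rho_k<\min\{1,a\}$ with $\rho_k\to0$ and $\sum\rho_k=\infty$. Take $x^0\in X$, $z^0=0$ and $r^k=0$. Let $v^k=1$ if $x^k\ge0$, and $v^k=-1$ otherwise. Put

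$$
\tau_k=0\ \text{ if }0<v^kz^{k+1}<\tfrac12,\qquad\tau_k=\rho_k/a\ \text{ otherwise.}
$$

Thus $\rho_k/\tau_k\ge a$ for all $k$. Suppose that $\{x^k\}$ converges.

If $v^k$ is eventually equal to a constant $v$, then $z^k\to v$, $d^k\to-v$, and $\tau_k=\rho_k/a$ for large $k$. This is incompatible with convergence. Hence $x^k\to0$, and $x^k\ge0>x^{k+1}$ for infinitely many $k$.

For each such $k$ we have $z^{k+1}\ge\frac12$. If $k$ is large, then in the following steps, as long as $z^{i+1}\ge\frac14$, we have $v^i=-1$, $\tau_i=\rho_i/a$ and $d^i\le-\frac14$. Since $z$ decreases by at most $2\rho_i$ per step, the gains of these steps sum to at least $\frac18-o(1)$. So $x$ decreases by at least $\frac1{32a}-o(1)$, a contradiction.

Therefore $\{x^k\}$ does not converge. This also forces $\sum\tau_k=\infty$, so (A1)–(A5) hold and assertion 1° of Theorem 2 fails.

## 7. Conclusions

Under (A1)–(A5), the filter has to dominate only one of two curvatures: that of the objective, as in (G1), or that of the constraints weighted by the multipliers, as in (G2). For a constant ratio $a$ and the problems of [11], the method converges when $a>\min\{L,\Gamma\}$, and Theorem 3 shows that this bound cannot be lowered. Linear independence and smoothness of the objective are not needed. Under (MF), and with the smoothness required in (G2), the steps can be chosen from observed quantities alone.

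Two cases remain undecided. One is the boundary case $a=\Gamma<L$. The other is that of smooth problems in which $\rho_k/\tau_k$ has no limit and its lower limit satisfies (1.2) but is smaller than $L$. In the notation of [11], this can happen only when the lower limit lies between $C_0/2$ and $C_0$.
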